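# A Direct Proof of Geometric Ergodicity for a Signature Verification Sampler

Claude

*Autonomous unpublished manuscript*

A short proof is given of McKeague's theorem that the hybrid sampler for his Bayesian signature model is geometrically ergodic. The oscillations of a test function over the sets of states with at most $k$ knots satisfy a three-term inequality, and a suitable sequence of weights turns this inequality into a contraction. No ergodic theorem for Markov chains is used. Convergence holds from every initial state and in every exponentially weighted total variation norm. The target density need only be positive, locally stable, and bounded above and below when there are no knots. These conditions are checked directly for the posterior that the sampler evaluates.

KEY WORDS: Birth–death algorithm; Local stability; Markov chain Monte Carlo; Metropolis-within-Gibbs; Oscillation; Spatial point processes.

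## 1. INTRODUCTION

A Bayesian judgment about a disputed signature depends on posterior averages, and in practice these come from a Markov chain. In the model of McKeague (2005), the unknowns are a finite set of knots, which describes the curvature of the signature, and a vector of time-warping parameters. His sampler alternates a birth–death update of the knots with random-walk updates of the parameters, and his Theorem A.1 states that it is geometrically ergodic. The difficulty is that the number of knots is unbounded and changes by at most one per sweep, so no fixed number of sweeps can erase the influence of every starting point.

The established approach to such chains is through drift and minorization. Geyer and Møller (1994) and Geyer (1999) applied it to the birth–death update alone, and Blackwell and Møller (2003) studied a related hybrid sampler. McKeague's proof establishes irreducibility, aperiodicity, a multistep minorization on each set with boundedly many knots, and a drift condition. It then invokes Theorems 15.0.1 and 16.0.1 of Meyn and Tweedie (1993). The shortest existing route that we know of would use the elementary form of Harris' theorem due to Hairer and Mattingly (2011) instead. That route still requires the drift condition, the multistep minorization, passage to a power of the kernel, and the general contraction theorem. Qin (2023) gave a different, $L^2$ treatment of trans-dimensional samplers, aimed mainly at finitely many models.

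We give an argument that looks at only one sweep. It uses the probabilities of gaining and losing a knot, together with the behavior of the sampler when there are no knots. These give a single inequality, (6) below, from which the theorem follows by induction.

The ingredients have familiar sources. Tracking the maximum and minimum of an averaged function is Markov's classical argument for finite chains (see Doob 1953, chap. V). Comparing the number of points with a birth–death process on the integers is due to Preston (1975). Møller (1989) and Lavancier, Le Guével, and Manent (2022) obtained geometric rates from that comparison by coupling, in continuous time and with a single empty state. Theirs is the closest earlier work, and (6) can be viewed as an analytic substitute for their coupling. Distances built from partial sums of weights are standard for birth–death processes (Chen 1996; Chafaï and Joulin 2013). The strategy of tuning a seminorm until one step contracts it is that of Hairer and Mattingly (2011). Our contribution is to combine these ideas by taking oscillations over nested sets.

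Section 2 describes the sampler and states the results under two conditions on the target density. Section 3 verifies the conditions for the signature model, and Section 4 comments on the argument. The proofs of the results in Section 2 are collected in the Appendix.

## 2. HYBRID SAMPLER

### 2.1 Preliminaries

We first recall the posterior of McKeague (2005). Fix a template curvature $\kappa_0\in C[0,\tau]$ and $\epsilon>0$, and let
$$\mathcal B=\{(t,y):0\le t\le\tau,\ |y-\kappa_0(t)|\le\epsilon\},$$
a region of area $|\mathcal B|$. A state is a pair $z=(\mathbf x,\boldsymbol\theta)$. Here $\mathbf x$ is a finite set of knots in $\mathcal B$ with distinct time coordinates in $(0,\tau)$, and $\boldsymbol\theta\in\Theta=[0,\tau]^d$. The number of knots is written $n(\mathbf x)$ or $n(z)$.

The knots determine a curvature $\kappa$ whose graph passes through them. The difference $\kappa-\kappa_0$ vanishes at $0$ and $\tau$, and is piecewise linear with breaks only at the knots. For each observed signature $i$, a block of coordinates of $\boldsymbol\theta$ determines a continuous nondecreasing time warp $h_i:[0,\tau]\to[0,\tau]$. With $\kappa_i=\kappa\circ h_i$, the log-likelihood is, up to an additive constant,
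$$\ell(z)=\frac1{\sigma^2}\sum_i\left\{\int_0^\tau\kappa_i\,dZ_i-\frac12\int_0^\tau\kappa_i^2\,ds\right\},\tag{1}$$
where $Z_i(t)=\int_0^t\{V^{(i)}_1dV^{(i)}_2-V^{(i)}_2dV^{(i)}_1\}$ is computed from the observed velocity $\mathbf V^{(i)}$. The sampler evaluates the integrals in (1) as finite sums over a fixed grid.

The reference measure is the product of the unit-rate Poisson distribution on $\mathcal B$ and Lebesgue measure on $\Theta$. The posterior $\Pi$ has density proportional to
$$g(z)=e^{\ell(z)}f(\mathbf x)\prod_i\pi_i(z).\tag{2}$$
The Strauss density is $f(\mathbf x)=\beta^{n(\mathbf x)}\gamma^{s(\mathbf x)}$, where $\beta>0$, $0<\gamma\le1$, and $s(\mathbf x)$ counts the pairs of knots within a given time distance. The time-warping prior $\pi_i$ is $\exp(-\eta J_i)$, with $\eta>0$, normalized over the $i$th block of coordinates. The cost $J_i$ is either a sum of a fixed number of squared timing errors, each at most $\tau^2$, or the integral over $[0,\tau]$ of an angle between unit vectors. In both cases it is bounded uniformly in $z$.

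### 2.2 Sampling From the Posterior

A sweep makes one update of $\mathbf x$ and one update of each coordinate of $\boldsymbol\theta$, in a fixed order. Let $P$ denote its transition kernel. A proposal with Hastings ratio $\alpha$ is accepted with probability $\min(1,\alpha)$.

A coordinate update proposes a centered normal increment of fixed variance. The proposal is rejected if it leaves $[0,\tau]$, and otherwise has ratio $g(\mathbf x,\boldsymbol\theta')/g(\mathbf x,\boldsymbol\theta)$.

The update of $\mathbf x$ proposes a birth or a death, each with probability $1/2$. A birth adds a uniform point $\xi\in\mathcal B$. A death removes a uniformly chosen $\xi\in\mathbf x$, and does nothing if $\mathbf x=\emptyset$. The respective ratios are
$$\alpha_b=\frac{|\mathcal B|}{n(\mathbf x)+1}\,\frac{g(\mathbf x\cup\{\xi\},\boldsymbol\theta)}{g(\mathbf x,\boldsymbol\theta)},\qquad
\alpha_d=\frac{n(\mathbf x)}{|\mathcal B|}\,\frac{g(\mathbf x\setminus\{\xi\},\boldsymbol\theta)}{g(\mathbf x,\boldsymbol\theta)}.$$
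Each update satisfies detailed balance by construction (for the birth–death update, see Geyer and Møller 1994), so $\Pi P=\Pi$.

### 2.3 Bounds for a Single Sweep

For the rest of this section, $g$ may be any positive measurable function such that, for some $K\ge1$,
$$g(\mathbf x\cup\{\xi\},\boldsymbol\theta)\le K\,g(\mathbf x,\boldsymbol\theta),\qquad g(\emptyset,\boldsymbol\theta)\le K\,g(\emptyset,\boldsymbol\theta')\tag{3}$$
for all values of the arguments. The first inequality is known as local stability.

Let $E_k=\{z:n(z)\le k\}$ for $k\ge0$, and let $\nu$ be the uniform distribution on $E_0=\{\emptyset\}\times\Theta$. Let $q>0$ be a lower bound for the densities of the coordinate proposals between any two points of $[0,\tau]$. Put
$$c=K|\mathcal B|,\qquad b_k=\frac12\min\Big\{1,\frac c{k+1}\Big\},\qquad \delta=\frac12\min\Big\{\frac1c,\Big(\frac{q\tau}K\Big)^d\Big\}.$$
Because $q\tau\le1$, both $b_k$ and $\delta$ are at most $1/2$. The Appendix shows that every $z\in E_k$ satisfies
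$$P(z,E_{k+1})=1,\qquad P(z,E_k^{\,c})\le b_k,\tag{4}$$
and
$$P(z,E_{k-1})\ge\delta\quad\text{if }k\ge1,\qquad P(z,\cdot)\ge\delta\nu\quad\text{if }k=0.\tag{5}$$

### 2.4 Geometric Ergodicity

The two cases of (5) suggest treating a fresh draw from $\nu$ as a step down to a level $-1$, at which the starting point has been forgotten. For a measurable function $\varphi$ that is bounded on each $E_k$, we therefore define
$$\omega_k(\varphi)=\sup_{E_k}\varphi-\inf_{E_k}\varphi\quad(k\ge0),\qquad\omega_{-1}(\varphi)=0.$$
Writing $P\varphi(z)=\int\varphi(z')P(z,dz')$, the key inequality is
$$\omega_k(P\varphi)\le\delta\,\omega_{k-1}(\varphi)+(1-\delta-b_k)\,\omega_k(\varphi)+b_k\,\omega_{k+1}(\varphi),\qquad k\ge0.\tag{6}$$
Its coefficients are the transition probabilities of a walk on the integers that is absorbed at $-1$. The walk steps down with fixed probability and steps up with probability tending to $0$.

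Theorem A.1 in the Appendix iterates (6). It shows that, under (3), for each $A>1$ there are $C<\infty$ and $r<1$ such that
$$\sup_{|\varphi|\le A^{n(\cdot)}}\left|P^m\varphi(z)-\int\varphi\,d\Pi\right|\le C A^{n(z)}r^m\qquad\text{for all }z\text{ and all }m\ge0.\tag{7}$$
Taking $\varphi$ to be an indicator gives geometric convergence in total variation. The full bound also contains the weighted convergence that McKeague's drift condition yields.

## 3. APPLICATION

We now verify (3) for the signature posterior (2). Write $\|\cdot\|$ for the supremum norm. Every state has $\|\kappa_i\|\le\|\kappa_0\|+\epsilon$, so the finite sums that define $\ell$ are bounded uniformly in $z$. The costs $J_i$ are also bounded. Hence $g/f$ lies between two positive constants. Since
$$f(\mathbf x\cup\{\xi\})\le\beta f(\mathbf x),\qquad f(\emptyset)=1,$$
both parts of (3) follow. Thus (7) holds for McKeague's sampler with any data, any tuning parameters, and either registration cost.

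*Exact Integrals.* Condition (3) can also be checked when (1) is evaluated without a grid. If each $Z_i$ has bounded variation, as it does for a spline-smoothed signature, then $\ell$ is again bounded and the same argument applies.

Suppose instead that the $Z_i$ are only continuous, as under the white-noise model, and that $\kappa_0$ has bounded variation. For continuous $v$ with finite total variation $\operatorname{TV}(v)$, integration by parts and the monotonicity of $h_i$ give
$$\left|\int_0^\tau v\circ h_i\,dZ_i\right|\le\|Z_i\|\,\{\|v\|+\operatorname{TV}(v)\}.$$
The quadratic terms in (1) remain bounded, so taking $v=\kappa_0$ shows that $\ell$ is bounded on $E_0$. Inserting a knot adds to $\kappa$ a tent function $v$ with $\|v\|\le2\epsilon$ and $\operatorname{TV}(v)\le4\epsilon$, and so changes $\ell$ by a bounded amount. This gives (3) again. We do not assert (3) for exact integrals when both the data and the template have unbounded variation.

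## 4. DISCUSSION

The assumptions used here are weaker than those from which the original proof starts. McKeague's upper bound on $\alpha_b$ is the first part of (3), and his lower bound on the random-walk ratio, applied $d$ times, implies the second. Our theorem therefore covers every target that his argument covers. We need no lower bound on $\alpha_b$, and no bound on the random-walk ratio when knots are present. The separate treatments of irreducibility, aperiodicity, and multistep small sets are no longer required, and neither is a general convergence theorem.

The handling of the endpoints of $[0,\tau]$ is immaterial. If a renormalized truncated normal proposal is used with its own Hastings ratio, accepted coordinate moves on $E_0$ still have density at least $q/K$, and the proof is unchanged. If that proposal is used with the uncorrected ratio of Section 2.2, the result is the Hastings sampler for $g$ multiplied by the truncation probabilities of the coordinates. This modified target also satisfies (3), so the chain converges geometrically to it.

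Because $\delta$ is a worst-case bound, the rate produced by the proof is very close to 1. It should not be used to choose the length of a run.

## APPENDIX: PROOFS

### Proof of (4) and (5)

Only the birth–death update changes the number of knots, and it does so by at most one. If $n(z)=k$, then (3) gives $\alpha_b\le c/(k+1)$ and, for $k\ge1$, $\alpha_d\ge k/c\ge1/c$, whatever the current value of $\boldsymbol\theta$. So a knot is gained with probability at most $b_k$ and, for $k\ge1$, lost with probability at least $\delta$. If $n(z)<k$, then the sweep cannot leave $E_k$, and it ends in $E_{k-1}$ whenever a death is proposed. That event has probability $1/2\ge\delta$.

It remains to prove (5) for $k=0$. With probability $1/2$ a death is proposed, and then $\mathbf x=\emptyset$ throughout the sweep. By (3), each coordinate in turn makes an accepted move with density at least $q/K$ on $[0,\tau]$. Hence $P(z,\cdot)\ge\frac12(q\tau/K)^d\nu\ge\delta\nu$.

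### Proof of (6)

Put $M_k=\sup_{E_k}\varphi$ for $k\ge0$ and $M_{-1}=\int\varphi\,d\nu$, so that $M_{-1}\le M_0\le M_1\le\cdots$. For $z\in E_k$,
$$\begin{aligned}P\varphi(z)-M_k&=\int_{E_k}(\varphi-M_k)\,dP(z,\cdot)+\int_{E_k^{\,c}}(\varphi-M_k)\,dP(z,\cdot)\\&\le\delta\,(M_{k-1}-M_k)+b_k\,(M_{k+1}-M_k).\end{aligned}$$
The first integral is bounded by (5), because its integrand is nonpositive, and the second by (4). Take the supremum over $z\in E_k$ and add the corresponding inequality for $-\varphi$. When $k=0$ the terms $\pm\delta\int\varphi\,d\nu$ cancel, and for every $k$ the sum is (6). Note also that $P\varphi$ is bounded on each $E_k$ by (4), so (6) can be iterated.

**Theorem A.1.** If $g$ is positive and satisfies (3), then the hybrid sampler satisfies (7) for every $A>1$. In particular, McKeague's sampler for the signature posterior of Section 2.1 is geometrically ergodic.

*Proof.* Define weights and their partial sums by
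$$w_0=1,\qquad w_{k+1}=w_k\min\{A,\ \delta(k+1)/c\},\qquad H_k=w_0+\cdots+w_k,\qquad H_{-1}=0.$$
For large $k$ the ratio $w_{k+1}/w_k$ equals $A$, so both $w_k$ and $H_k$ lie between positive constant multiples of $A^k$ for all $k\ge0$. Therefore
$$r=1-\frac\delta2\,\inf_{k\ge0}\frac{w_k}{H_k}<1.$$
The weights were chosen so that $b_kw_{k+1}\le\delta w_k/2$, which gives
$$\delta H_{k-1}+(1-\delta-b_k)H_k+b_kH_{k+1}=H_k-\delta w_k+b_kw_{k+1}\le rH_k.\tag{A.1}$$

Let $|\varphi|\le A^{n(\cdot)}$. Then $\omega_k(\varphi)\le2A^k\le C_1H_k$ for all $k\ge0$. The coefficients in (6) are nonnegative, so (6), (A.1), and induction on $m$ yield
$$\omega_k(P^m\varphi)\le C_1r^mH_k\le C_2r^mA^k,$$
where $C_1$ and $C_2$ do not depend on $\varphi$, $k$, or $m$. Any two states $z$ and $z'$ belong to $E_{n(z)+n(z')}$, and so
$$|P^m\varphi(z)-P^m\varphi(z')|\le C_2r^mA^{n(z)}A^{n(z')}.\tag{A.2}$$

By (3), $g$ is at most a constant multiple of $K^{n(\cdot)}$. A Poisson count has all exponential moments, so $g$ is integrable and $\int A^{n(\cdot)}d\Pi<\infty$. Integrating (A.2) with respect to $\Pi(dz')$ and using $\Pi P^m=\Pi$ gives (7), with $C=C_2\int A^{n(\cdot)}d\Pi$. The last assertion of the theorem follows because (3) was verified in Section 3. $\square$
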